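\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\,\mathrm{d}}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Rem}[Def]{Remark}

\title{Deterministic Income with a Vasicek Short Rate:\\ an Elementary Proof of the Viscosity Characterisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A household earns at a constant rate, consumes at a bounded rate and cannot borrow. Its consumption is discounted by an Ornstein--Uhlenbeck short rate with positive long-term yield. We give a short, self-contained proof of Eisenberg's result that the value function is a viscosity solution of the Hamilton--Jacobi--Bellman equation for positive capital, and that sub- and supersolutions which are ordered at zero capital are ordered everywhere. The comparison is proved for all continuous functions that grow at most exponentially in the short rate, uniformly in the capital. In place of the Crandall--Ishii lemma, it uses the fact that a sum of two strictly convex functions of one variable has no interior maximum.

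\medskip\noindent
{\bf Key words:} optimal consumption, Vasicek model, Hamilton--Jacobi--Bellman equation, viscosity solution, comparison principle

\noindent
{\it 2020 Mathematics Subject Classification:} Primary 49L25; Secondary 93E20, 91G30
\end{abstract}

\section{Introduction}

Most models of optimal consumption or dividends discount at a fixed positive rate, see Schmidli \cite{Sch}. A Vasicek short rate adds a state variable and can become negative, so that explicit solutions are rare. Problems with such a rate are studied by Eisenberg \cite{E,E2}, Tian and Zhang \cite{TZ}, and Eisenberg, Kremsner and Steinicke \cite{EKS}. Bertucci, Lasry and Lions \cite{BLL} treat discount rates of either sign for a uniformly elliptic equation.

This note concerns the main result of \cite{E}, which is stated there as Propositions 4.2, 4.4 and 4.5. The income rate is constant, the consumption rate is bounded, and the long-term yield is positive. The result says that the value function is locally Lipschitz, convex in the rate and concave in the capital, that it solves the Hamilton--Jacobi--Bellman (HJB) equation in the viscosity sense, and that this equation has a comparison principle among functions with the same properties and bounds. The two other models of \cite{E} are solved there in closed form and are not considered here.

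In \cite{E}, the Lipschitz estimate comes from the joint law of the rate and its integral. The viscosity property needs exit times and a separate argument by contradiction for subsolutions, and \cite{TZ} proceeds likewise. The comparison argument printed in \cite{E} doubles both variables, but never applies the viscosity inequalities to a test function. The standard way to carry out such an argument is the Crandall--Ishii lemma \cite[Theorem 3.2]{CIL}, which rests on sup-convolutions and on the theorems of Jensen and Aleksandrov.

We prove all three statements using only It\^o's formula and basic facts about Brownian motion. One pathwise inequality gives the growth and Lipschitz bounds (Proposition \ref{prop}). One expansion at deterministic times gives both viscosity inequalities (Proposition \ref{visc}). For the comparison (Proposition \ref{comp}) we double the capital only, with a fixed penalty, and then maximise the capital variables out. What remains are two strictly convex functions of one variable whose sum has an interior maximum. No limit of penalised problems is taken. The functions compared need only be continuous and of at most exponential growth in the rate, uniformly in the capital. As in the proof in \cite{E}, the supersolution property is established for positive capital; Remark \ref{last} shows that this restriction is necessary.

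Several ingredients are borrowed. The monotonicity and convexity arguments and the grid of nearly optimal strategies come from \cite{E}. Conditioning a strategy on its past is standard \cite{CTT}, and so is differentiating the dynamic programming operator \cite[Chapter II]{FS}. The state constraint condition and the shift of the doubled variable into the interior are due to Soner \cite{Son}. Division by a positive strict supersolution is classical, see for instance \cite{BGJ}. So are the description of convexity by test functions \cite{ALL} and convexity in the scale of a diffusion \cite{DK}; Lemma \ref{slice} combines them in the manner of Hadamard's three-lines theorem. Lazgham \cite{Laz} also remarks, for a different equation and with a Taylor expansion in mind, that a single second derivative can make the Crandall--Ishii lemma dispensable.

\section{Consumption under an Ornstein--Uhlenbeck Short Rate}

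Throughout, we assume
\[
a,\tilde\sigma,\xi>0,\qquad \mu\ge0,\qquad b:=\tilde b-\frac{\tilde\sigma^2}{2a^2}>0 .
\]
The constant $b$ is the long-term yield. Let $W$ be the canonical Brownian motion on Wiener space, and define path by path
\begin{equation}\label{ou}
r_t=r+a\int_0^t(\tilde b-r_s)\md s+\tilde\sigma W_t,\qquad U^r_t=\int_0^t r_s\md s .
\end{equation}
For every $r$, the processes $\{r_t\}$ and $W$ generate the same filtration. A \emph{strategy} is a progressively measurable process $C=\{c_s\}$ with values in $[0,\xi]$. (Completing the filtration changes strategies only on $\mathrm{d}t\otimes\mathrm{d}\mathbb P$-null sets.) It is \emph{admissible} for the capital $x\ge0$, written $C\in\mathcal C(x)$, if almost surely
\[
X^C_t:=x+\mu t-\int_0^tc_s\md s\ge0\qquad\text{for all }t\ge 0 .
\]
The return function and the value function are
\[
V^C(r)=\E\int_0^\infty e^{-U^r_s}c_s\md s,\qquad V(r,x)=\sup_{C\in\mathcal C(x)}V^C(r),\qquad (r,x)\in D:=\R\times[0,\infty).
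\]
The HJB equation reads
\begin{equation}\label{hjb}
\max_{0\le c\le\xi}L^cV=0,
\end{equation}
where
\[
L^c\phi:=\mathcal A\phi+(\mu-c)\phi_x+c,\qquad
\mathcal A\phi:=\frac{\tilde\sigma^2}2\phi_{rr}+a(\tilde b-r)\phi_r-r\phi .
\]

Let $V^\xi$ be the return function of $c_s\equiv\xi$, so that $0\le V\le V^\xi$. If $\xi\le\mu$, this strategy is admissible and $V=V^\xi$. If $\xi>\mu$, one may consume at rate $\xi$ until time $x/(\xi-\mu)$ and at rate $\mu$ afterwards. With $\hat V(r,x)$ the return of this strategy, we have the bounds of \cite{E}:
\begin{equation}\label{bounds}
\hat V(r,x)\le V(r,x)\le V^\xi(r).
\end{equation}

\subsection{The Properties of the Value Function}

Put $\ell(r):=1+\frac ab e^{-r/a}$.

\begin{Prop}\label{prop}
The value function is locally Lipschitz on $D$. It is decreasing and convex in $r$, and increasing and concave in $x$. If $\xi>\mu$, it is strictly increasing in $x$. Moreover, $V\le V^\xi\le\xi\ell/a$ and $\lim_{r\to\infty}V(r,x)=0$.
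\end{Prop}

\begin{proof}
Since $a-r_s\le ae^{-r_s/a}$, we have for all $t$
\[
e^{-U^r_t}+a\int_0^te^{-U^r_s}\md s=1+\int_0^t(a-r_s)e^{-U^r_s}\md s\le1+a\int_0^\infty e^{-U^r_s-r_s/a}\md s .
\]
By \eqref{ou}, $U^r_s+r_s/a=r/a+\tilde bs+\tilde\sigma W_s/a$. The last integrand therefore has mean $e^{-r/a-bs}$, and we obtain
\begin{equation}\label{key}
\E\sup_{t\ge0}e^{-U^r_t}\le\ell(r),\qquad V^\xi(r)\le\xi\ell(r)/a .
\end{equation}

$\bullet$ Let $h\ge0$. As $U^{r+h}_s=U^r_s+h(1-e^{-as})/a$, each $V^C$ is decreasing and convex, and $V^C(r+h)\ge e^{-h/a}V^C(r)$. These properties pass to the supremum, so
\[
0\le V(r,x)-V(r+h,x)\le hV^\xi(r)/a .
\]
By dominated convergence, $V^\xi(r)\to0$ as $r\to\infty$.

$\bullet$ The set $\mathcal C(x)$ grows with $x$, the constraint is linear in $(x,C)$, and $V^C$ is linear in $C$. Hence $V$ is increasing and concave in $x$. Given $C\in\mathcal C(x+h)$, skip the first $h$ units of consumption. The new strategy has consumed $(\int_0^tc_s\md s-h)^+$ by time $t$, so it lies in $\mathcal C(x)$. It loses at most $h\sup_te^{-U^r_t}$ on each path. By \eqref{key},
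\[
0\le V(r,x+h)-V(r,x)\le h\,\ell(r).
\]

$\bullet$ Let $\xi>\mu$ and $T=(x+1)/(\xi-\mu)$. Every $C\in\mathcal C(x)$ satisfies $\int_0^T(\xi-c_s)\md s\ge1$, whence $V^\xi(r)-V(r,x)\ge\E\min_{s\le T}e^{-U^r_s}>0$. On the other hand, $V(r,x)\to V^\xi(r)$ as $x\to\infty$ by \eqref{bounds}. An increasing concave function that does not attain its supremum is strictly increasing.
\end{proof}

\section{The Viscosity Ansatz}

A function $g$ on $D$ has \emph{exponential growth} if $|g(r,x)|\le Ke^{K|r|}$ on $D$ for some $K$. Neighbourhoods and local extrema are understood relative to $D$.

\begin{Def}\label{def}
A continuous function $u:D\to\R$ is a \emph{subsolution} of \eqref{hjb} at a point of $D$ if $\max_cL^c\phi\ge0$ at this point for every $\phi\in C^{2,1}(D)$ such that $u-\phi$ has a local maximum equal to $0$ there. A \emph{supersolution} is defined in the same way, with a local minimum and $\max_cL^c\phi\le0$.
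\end{Def}

\begin{Rem}\label{glue}
Suppose $0\le u\le\xi\ell/a$. Let $\chi$ be a smooth cut-off function with small compact support, equal to $1$ near the point of contact. A test function $\phi$ can be replaced by $\chi\phi+(1-\chi)\xi\ell/a$ if it touches from above, and by $\chi\phi$ if it touches from below. The new function lies above, respectively below, $u$ on all of $D$, and it has exponential growth together with its derivatives $\phi_r,\phi_{rr},\phi_x$. It is non-negative if $u>0$ at the point of contact.

In \cite{E} only non-negative test functions and global extrema are used. For functions obeying the bounds \eqref{bounds}, that definition thus agrees with Definition \ref{def} on $\{x>0\}$.
\end{Rem}

\subsection{Existence}

For $t>0$ and continuous $g$ of exponential growth, let
\[
T_tg(r,x):=\sup_{C\in\mathcal C(x)}\E\Big[\int_0^te^{-U^r_s}c_s\md s+e^{-U^r_t}g(r_t,X^C_t)\Big].
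\]
This is finite, because $\max_{s\le t}|r_s|\le|r|+\tilde b+2\tilde\sigma\max_{s\le t}|W_s|$ has all exponential moments. The operator $T_t$ is monotone in $g$.

\begin{Lem}\label{dpp}
For every $t>0$ we have $T_tV=V$.
\end{Lem}

\begin{proof}
Cut the Brownian path into its past $\{W_s\}_{s\le t}$ and the independent Brownian motion $W'=\{W_{t+s}-W_t\}_{s\ge0}$. Once the past is frozen, the continuation $C'=\{c_{t+s}\}_{s\ge0}$ of a strategy $C$ is a strategy with respect to $W'$, and $\{r_{t+s}\}$ solves \eqref{ou} with noise $W'$ and initial value $r_t$. By Fubini's theorem,
\begin{equation}\label{split}
V^C(r)=\E\Big[\int_0^te^{-U^r_s}c_s\md s+e^{-U^r_t}V^{C'}(r_t)\Big].
\end{equation}
If $C\in\mathcal C(x)$, then $C'\in\mathcal C(X^C_t)$ for almost every past. Hence $V\le T_tV$.

Conversely, choose a $\frac1n$-optimal strategy for each of the countably many points of $D\cap(\frac1n\mathbb Z)^2$. Follow a given $C\in\mathcal C(x)$ up to time $t$. Round $r_t$ up to $q_n\in\frac1n\mathbb Z$ and $X^C_t$ down to $y_n\in\frac1n\mathbb Z$, and continue with the strategy $C'$ chosen for $(q_n,y_n)$, applied to $W'$. The resulting strategy is admissible since $y_n\le X^C_t$, and
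\[
V^{C'}(r_t)\ge V^{C'}(q_n)\ge V(q_n,y_n)-\tfrac1n .
\]
Insert this in \eqref{split} and let $n\to\infty$. Fatou's lemma and the continuity of $V$ give $V\ge T_tV$.
\end{proof}

\begin{Prop}\label{visc}
The value function is a subsolution of \eqref{hjb} at every point of $D$, and a supersolution at every point with $x>0$. If $\xi\le\mu$, it is a supersolution at $x=0$ as well.
\end{Prop}

\begin{proof}
Let $\phi$ touch $V$ at $(r,x)$ from above or from below, and modify it as in Remark \ref{glue}. By Lemma \ref{dpp} and monotonicity, the quantity
\[
\Delta_t:=T_t\phi(r,x)-\phi(r,x)
\]
is non-negative in the first case and non-positive in the second. It\^o's formula gives
\[
\Delta_t=\sup_{C\in\mathcal C(x)}\E\int_0^te^{-U^r_s}L^{c_s}\phi(r_s,X^C_s)\md s,
\]
the stochastic integral being a martingale by exponential growth.

The short rate is not controlled, and $|X^C_s-x|\le(\mu+\xi)s$ for every $C$. So the integrand differs from $L^{c_s}\phi(r,x)$ by at most
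\[
\eta_t:=\max\big|e^{-U^r_s}L^c\phi(r_s,y)-L^c\phi(r,x)\big| ,
\]
where the maximum is over $s\le t$, $c\in[0,\xi]$ and $y\ge0$ with $|y-x|\le(\mu+\xi)t$. As $t\downarrow0$, we have $\eta_t\downarrow0$ on every path, and $\eta_1$ is integrable by exponential growth. Therefore
\[
\Delta_t=\sup_{C\in\mathcal C(x)}\E\int_0^tL^{c_s}\phi(r,x)\md s+o(t).
\]
This supremum is at most $t\max_cL^c\phi(r,x)$. Equality holds if $(\xi-\mu)t\le x$, because then every constant rate is admissible on $[0,t]$. Dividing by $t$ and letting $t\downarrow0$ proves all claims.
\end{proof}

\subsection{Uniqueness}

The following observation takes the place of the Crandall--Ishii lemma.

\begin{Lem}\label{slice}
Let $S:\R\to\R$ be continuous and strictly increasing, $I$ a compact interval, and $A:\R\times I\to\R$ continuous. Assume that $\hat x$ is the only maximum point of $A(\hat r,\cdot)$, and that $(\hat r,\hat x)$ has a neighbourhood in which none of the functions $A(r,x)-\theta S(r)$, $\theta\in\R$, has a local maximum. Then, near $\hat r$, the function $\alpha(r):=\max_{x\in I}A(r,x)$ is a strictly convex function of $S(r)$.
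\end{Lem}

\begin{proof}
The function $\alpha$ is continuous, and the maximum points $x(r)$ of $A(r,\cdot)$ tend to $\hat x$ as $r\to\hat r$. A local maximum of $\alpha-\theta S$ at $r$ yields a local maximum of $A-\theta S$ at $(r,x(r))$. Hence there is an open interval around $\hat r$ in which no $\alpha-\theta S$ has a local maximum. For $r_1<r_2$ in this interval, choose $\theta$ so that $\alpha-\theta S$ takes the same value at $r_1$ and $r_2$. It must then be strictly smaller in between, which is strict convexity.
\end{proof}

\begin{Prop}\label{comp}
Let $u,v$ be continuous functions on $D$ of exponential growth. Assume that $u$ is a subsolution and $v$ a supersolution of \eqref{hjb} on $\{x>0\}$, and that
\begin{itemize}
\item[(a)] $u(r,0)\le v(r,0)$ for all $r\in\R$, or
\item[(b)] $u$ is also a subsolution at every point $(r,0)$.
\end{itemize}
Then $u\le v$ on $D$.
\end{Prop}

\begin{proof}
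\emph{Step 1: making the discount rate positive.} Let
\[
G(r):=\exp\Big\{-\frac ra+\varepsilon(r-m)^2\Big\},\qquad m:=\tilde b-\frac{\tilde\sigma^2}{a^2},\qquad\varepsilon:=\frac{\min(a,b/2)}{\tilde\sigma^2}.
\]
Differentiation gives
\[
\kappa(r):=-\frac{\mathcal AG(r)}{G(r)}=b-\varepsilon\tilde\sigma^2+2\varepsilon(a-\varepsilon\tilde\sigma^2)(r-m)^2\ge\frac b2 .
\]
We have $\mathcal A(Gw)=G\,(\mathcal Lw-\kappa w)$, where $\mathcal Lw:=\frac{\tilde\sigma^2}2w_{rr}+\beta w_r$ and $\beta:=a(\tilde b-r)+\tilde\sigma^2G'/G$. So $Gw$ solves \eqref{hjb} exactly when
\[
\mathcal Lw=F(r,w,w_x),\qquad F(r,w,p):=\kappa(r)w-\mu p-\xi\big(1/G(r)-p\big)^+ .
\]
From now on we write $u,v$ for $u/G$, $v/G$. These functions are bounded and tend to $0$ as $|r|\to\infty$, uniformly in $x$. Wherever the respective viscosity property holds, we have for $\psi\in C^{2,1}(D)$
\begin{equation}\label{ineq}
\begin{aligned}
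\mathcal L\psi&\ge F(r,u,\psi_x)&&\text{at a local maximum of }u-\psi,\\
\mathcal L\psi&\le F(r,v,\psi_x)&&\text{at a local minimum of }v-\psi .
\end{aligned}
\end{equation}
To see this, add a constant to $\psi$ so that the extremum is $0$, and use $G\psi$ in Definition \ref{def}. Finally, let $S(r)$ be a primitive of $\exp\{-2\tilde\sigma^{-2}\int_0^r\beta\}$. Then $S'>0$ and $\mathcal LS=0$.

\medskip
\emph{Step 2: doubling the capital.} Suppose $u(r_0,x_0)-v(r_0,x_0)=2M>0$. For $\delta>0$, $x\ge0$ and $0<y-x<2\delta$ put
\[
\Phi(r,x,y):=u(r,x)-v(r,y)-\delta x-\rho(y-x),\qquad\rho(z):=\frac{(z-\delta)^2}{z(2\delta-z)} .
\]
The penalty $\rho$ is non-negative, vanishes at $\delta$, and blows up at $0$ and $2\delta$. Since $v$ is uniformly continuous on $\R\times[0,1]$, we can fix $\delta$ so small that
\[
\Phi(r_0,x_0,x_0+\delta)>M,\qquad(\mu+\xi)\delta<\frac{bM}2,\qquad\sup_{r\in\R,\;y\le2\delta}|v(r,y)-v(r,0)|\le M .
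\]
The set $\{\Phi\ge M\}$ is compact, so $\Phi$ has a maximum point $(\hat r,\hat x,\hat y)$. There $u(\hat r,\hat x)-v(\hat r,\hat y)>M$ and $\hat y>0$. If $\hat x=0$, then $u(\hat r,0)>v(\hat r,0)$, so that we are in case (b). In every case, the first line of \eqref{ineq} is available near $(\hat r,\hat x)$ and the second near $(\hat r,\hat y)$.

Let $p:=-\rho'(\hat y-\hat x)$. The function $F$ grows at rate at least $b/2$ in its second argument and is $(\mu+\xi)$-Lipschitz in its third. By the choice of $\delta$, there is therefore a number $k$ with
\begin{equation}\label{gap}
F\big(\hat r,v(\hat r,\hat y),p\big)<k<F\big(\hat r,u(\hat r,\hat x),p+\delta\big).
\end{equation}
Put $Q(r):=k(r-\hat r)^2/\tilde\sigma^2$, so that $\mathcal LQ(\hat r)=k$.

\medskip
\emph{Step 3: two convex functions.} For $N>0$ define
\begin{align*}
A(r,x)&:=u(r,x)-(p+\delta)x-N(x-\hat x)^2-Q(r),\\
B(r,y)&:=-v(r,y)+py-N(y-\hat y)^2+Q(r).
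\end{align*}
With $z=y-x$, their sum equals $\Phi+\rho(z)+pz-N(x-\hat x)^2-N(y-\hat y)^2$, and $\rho(z)+pz$ has a critical point at $\hat y-\hat x$. By Taylor's formula, we can choose $N$ and compact intervals $I,J$, which are neighbourhoods of $\hat x,\hat y$ in $[0,\infty)$, such that on $\R\times I\times J$
\begin{equation}\label{sum}
A(r,x)+B(r,y)\le A(\hat r,\hat x)+B(\hat r,\hat y)-(x-\hat x)^2-(y-\hat y)^2 .
\end{equation}
In particular, $\hat x$ is the only maximum point of $A(\hat r,\cdot)$ on $I$, and $\hat y$ is the only one of $B(\hat r,\cdot)$ on $J$.

Suppose that $A-\theta S$ has a local maximum at a point $(r,x)$ near $(\hat r,\hat x)$. As $\mathcal LS=0$, \eqref{ineq} gives
\[
\mathcal LQ(r)\ge F\big(r,u(r,x),p+\delta+2N(x-\hat x)\big).
\]
Likewise, a local maximum of $B-\theta S$ at a point $(r,y)$ near $(\hat r,\hat y)$ gives
\[
\mathcal LQ(r)\le F\big(r,v(r,y),p-2N(y-\hat y)\big).
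\]
Neither inequality involves $\theta$. By \eqref{gap} and continuity, the first is false in a neighbourhood of $(\hat r,\hat x)$, and the second in a neighbourhood of $(\hat r,\hat y)$.

Lemma \ref{slice} now shows that $\max_IA(r,\cdot)$ and $\max_JB(r,\cdot)$ are strictly convex functions of $S(r)$ near $\hat r$. By \eqref{sum}, their sum has a maximum at $\hat r$. This is a contradiction.
\end{proof}

\begin{Rem}\label{last}
For $\xi>\mu$, the functions compared in \cite[Proposition 4.5]{E} are continuous and obey \eqref{bounds}. They have exponential growth by \eqref{key}, so that statement follows from case (a) and Remark \ref{glue}. In particular, among continuous functions of exponential growth, $V$ is the only viscosity solution on $\{x>0\}$ with boundary values $V(\cdot,0)$. Case (b) characterises $V$ without these unknown values: it is the only function in this class that is a subsolution on $D$ and a supersolution on $\{x>0\}$.

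If $\xi>\mu$, the supersolution property fails at $x=0$. Indeed, let $\theta$ be a subgradient of $V(\cdot,0)$ at $\bar r$. For every $n>0$, the function $\phi(r,x)=V(\bar r,0)+\theta(r-\bar r)-nx$ touches $V$ from below at $(\bar r,0)$, while $L^\xi\phi(\bar r,0)=\mathrm{const}+(\xi-\mu)n$ is positive for large $n$. Thus \cite[Proposition 4.4]{E} has to be read for $x>0$, which is the case treated in its proof.
\end{Rem}

\end{document}
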